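\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\pf}{\emph{Proof.~}}
\newcommand{\epf}{\hfill$\square$\smallskip}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf An exact singular-frequency criterion for\\ discrete-time PID stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schur-stabilizing PID and three-term controllers of a plant form polygonal slices, and a slice is known to be empty unless it has enough singular frequencies. For strictly proper loops, this paper extends that necessary condition to an exact count. The surplus of singular frequencies defines an integer $e$. If $e<0$, the slice is empty. Otherwise there are exactly $\binom{e+2}{2}$ test triples of frequencies, and the stable polygons correspond bijectively to those triples which satisfy one explicit inequality. If the loop has $\rho$ fixed zeros inside the unit circle, the largest possible number of components of a slice is $\binom{\lfloor\rho/2\rfloor+2}{2}$, for every closed-loop order $N\ge\rho+3$. The largest possible number of stabilizing intervals of the gridding parameter is of order $N^3$, and this order is reached inside a single interval admitted by the known condition. An exact criterion for multi-model stabilization is also given.
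\end{abstract}

\section{INTRODUCTION}
For a fixed proportional gain, the stabilizing continuous-time PID controllers form a finite union of convex polygons, see \cite{datta}, \cite{soylemez} and \cite{ackermann}. The same holds in discrete time in suitable coordinates $(r_1,r_2,r_3)$, with $r_3$ in the role of the proportional gain, see \cite{keel} and \cite{source}. A design therefore has to answer two questions: (A) which values of $r_3$ give a nonempty slice, and (B) which polygons make up that slice.

Bajcinca \cite{source} answers (A) by a necessary condition: the number $Z$ of singular frequencies must reach a number $Z_0$ determined by the plant. The condition is conservative. In particular, it does not see polygons which collapse to a point, and such stability peaks have to be computed separately, see \cite{bajc06} and \cite{methods}. A given slice can be decided exactly by solving one linear program for each admissible sign string \cite{datta}, \cite{keel}, or by examining the cells cut out by the singular lines \cite{soylemez}, \cite{bajc06}. Recent work along the latter line is \cite{gulgonul}. Bounds on the number of stability regions in terms of the order are given in \cite{gryazina} for one and two parameters and in \cite{bu} for a scalar gain. No sharp bound on the number of polygons in a PID slice, and no sharp order for the number of gridding intervals, appears to have been published.

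The present paper determines, for strictly proper loops, what the number of singular frequencies says about stability. Section~\ref{sec:basic} refines $Z-Z_0$ to an integer $e$, the excess. Section~\ref{sec:polygons} shows that for $e\ge0$ the stable polygons are counted exactly by $\binom{e+2}{2}$ explicit inequalities, and finds the maximal number of polygons. Section~\ref{sec:intervals} derives a necessary and sufficient condition for (A), for one plant and for several. It also shows that an interval on which $Z\ge Z_0$ holds can contain a number of separate stabilizing intervals which is cubic in the order, and that no higher order is possible.

Several tools are borrowed. The phase computation in Lemma~\ref{lem:count} is the signature formula of \cite{datta} and \cite{keel}. Levelled alternating triples come from discrete Chebyshev approximation. The double counting in Theorem~\ref{thm:count} is the argument of Clarkson \cite{clarkson} for local minima of arrangements. The upper bounds use theorems of Kalai and Eckhoff \cite{kalai}, \cite{eckhoff} and of Warren \cite{warren}. Lemma~\ref{lem:discs} places independent stability constraints at separate frequencies, a device also used in hardness proofs such as \cite{lofberg}.

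\section{Problem definition}
\label{sec:problem}
Consider the characteristic polynomial
\begin{equation}\label{eq:p}
p=A(z)Q(z)+B(z),\quad Q=(1+z^2)r_1+zr_2+r_3,
\end{equation}
with real polynomials $A\neq0$ and $B$. As $r=(r_1,r_2,r_3)$ varies, $Q$ runs through all real polynomials of degree at most two. Hence (\ref{eq:p}) covers the PID controller $Q/((z+z_1)(z-1))$ and every three-term controller with a fixed denominator. The polynomial $p$, and likewise the point $r$, is called stable if all zeros of $p$ lie in $|z|<1$. Other circles centered on the real axis reduce to this case by an affine change of $z$.

The \emph{slice} at $r_3$ is the set of all $(r_1,r_2)$ for which $p$ is stable. Let $K$ be the set of all $r_3$ with a nonempty slice. The problem is to describe $K$ and to count the components of the slices. Two assumptions are made throughout.

\smallskip
\noindent(A1) $N:=\deg B\ge\deg A+3$, and $B$ has a positive leading coefficient.

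\noindent(A2) $A$ and $B$ have no common zero on $|z|=1$. If $A(1)=0$ then $B(1)>0$, and if $A(-1)=0$ then $(-1)^NB(-1)>0$.
\smallskip

The degree condition says that the loop is strictly proper, as it is under PID control of a strictly proper plant. Section~\ref{sec:proper} treats the remaining case. The sign in (A1) is a normalization, under which a stable $p$ satisfies
\begin{equation}\label{eq:ends}
p(1)>0,\qquad(-1)^Np(-1)>0 .
\end{equation}
Thus $K$ is empty if (A2) fails. Stable polynomials with a given degree and leading coefficient have bounded coefficients, so the set of stable $r$ is bounded.

Let $A$ have $\rho$ zeros in $|z|<1$, a zero of order $J_\pm$ at $\pm1$, and $J$ further zeros on $|z|=1$, all counted with multiplicity. Put $R=\rho+1$, $J_0=J+J_++J_-$ and $E(k)=2\lfloor k/2\rfloor$. The necessary condition of \cite{source} then reads
\begin{equation}\label{eq:old}
Z\ge Z_0:=N-R-\frac{J+E(J_+)+E(J_-)+2}{2}.
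\end{equation}

\section{Basic definitions and theorems}
\label{sec:basic}
Fix $r_3$ and identify $(r_1,r_2)$ with the affine function $\ell(x)=2r_1x+r_2$. For $z=e^{j\alpha}$,
\[
F(z):=\frac{p(z)}{zA(z)}=\ell(\cos\alpha)+\frac{r_3}{z}+\frac{B(z)}{zA(z)} .
\]
Write $A=A_0A_1$, where the monic factor $A_0$ collects the zeros on the unit circle. Then $A_0(e^{j\alpha})=j^{J_+}e^{jJ_0\alpha/2}a(\alpha)$ with a real function $a$. Define
\begin{equation}\label{eq:Phi}
\Phi(\alpha)=a(\alpha)F(e^{j\alpha})
=\frac{p(e^{j\alpha})}{j^{J_+}e^{j(1+J_0/2)\alpha}A_1(e^{j\alpha})}.
\end{equation}
The function $Y=\im\Phi$ does not depend on $\ell$. It is the generator of singular frequencies.

If $p$ has no zero on the unit circle and $u$ zeros outside it, the phase of $\Phi$ changes over $[0,\pi]$ by
\begin{equation}\label{eq:phase}
\pi\,(N-u-R-J_0/2).
\end{equation}
This is positive for $u=0$, so the slice is empty if $Y\equiv0$. In what follows $Y\not\equiv0$.

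Let $\alpha_1<\dots<\alpha_Z$ be the points of $(0,\pi)$ where $Y$ changes sign. A sign change which falls on a zero of $a$ is counted as well. Put $\alpha_0=0$, $\alpha_{Z+1}=\pi$ and
\[
x_\nu=\cos\alpha_\nu,\qquad s_\nu=\sgn\re\Phi(\alpha_\nu).
\]
Let $y_\nu=\pm1$ be the sign of $Y$ on $(\alpha_\nu,\alpha_{\nu+1})$, apart from isolated zeros. A zero $\alpha\in(0,\pi)$ of $Y$ of even order with $a(\alpha)\ne0$ defines a \emph{tangential line} $F(e^{j\alpha})=0$ in the $(r_1,r_2)$-plane. Let $T$ be the number of these lines.

Let $s_0^*$ and $s_{Z+1}^*$ be the values of $s_0$ and $s_{Z+1}$ obtained by putting $p(1)=1$ and $p(-1)=(-1)^N$ in (\ref{eq:Phi}), and set
\[
c_0=y_0s_0^*,\qquad c_\pi=-y_Zs_{Z+1}^* .
\]
The number $\Phi(0)$ is real for even $J_+$ and imaginary for odd $J_+$. The same holds for $\Phi(\pi)$ and $J_-$. Hence $c_0=0$ exactly when $J_+$ is odd, $c_\pi=0$ exactly when $J_-$ is odd, and
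\begin{equation}\label{eq:Z0}
Z_0=N-R-\tfrac12\,(J_0+|c_0|+|c_\pi|).
\end{equation}

\begin{defn}
Let $b$ count how many of $c_0,c_\pi$ equal $-1$. Let $b'$ count the indices $1\le\nu\le Z$ with $a(\alpha_\nu)=0$ and $y_\nu s_\nu=-1$. The \emph{excess} at $r_3$ is
\begin{equation}\label{eq:excess}
e=\tfrac12\,(Z-Z_0-b-b').
\end{equation}
\end{defn}
\smallskip

The excess does not depend on $\ell$, and $e\ge0$ implies (\ref{eq:old}). If $A$ has no zero on the circle other than $\pm1$, then $b'=0$.

Let $I$ be the set of $\nu\in\{0,\dots,Z+1\}$ with $a(\alpha_\nu)\neq0$. For $\nu\in I$ the number $F(e^{j\alpha_\nu})$ is real and has the form $\ell(x_\nu)+h_\nu$. Define
\begin{equation}\label{eq:f}
f_\nu(\ell)=\varepsilon_\nu\,(\ell(x_\nu)+h_\nu),\qquad\nu\in I,
\end{equation}
where $\varepsilon_\nu=y_\nu\sgn a(\alpha_\nu)$ for $1\le\nu\le Z$, and $\varepsilon_\nu=s_\nu^*\sgn a(\alpha_\nu)$ for $\nu=0,Z+1$. An index $\nu$ is \emph{violated} at $\ell$ if $f_\nu(\ell)\le0$. Let $v(\ell)$ be the number of violated indices, and for $V\subset I$ put
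\[
P_V=\{\ell:\ f_\nu(\ell)>0\ \text{for all}\ \nu\in I\setminus V\}.
\]

\begin{lem}\label{lem:count}
The excess is an integer, and $v(\ell)\ge e$ for all $\ell$. The polynomial $p$ is stable if and only if $v(\ell)=e$ and $\ell$ lies on no tangential line.
\end{lem}

\pf By (A2), $p$ has a zero on the unit circle exactly when $\ell$ lies on a line $f_\nu=0$ or on a tangential line. Suppose first that $\ell$ lies on none of these.

On $[\alpha_\nu,\alpha_{\nu+1}]$ the curve $\Phi$ stays in the closed upper or lower half-plane, and its end points lie on the coordinate axes. Its phase changes there by $\frac\pi2y_\nu(s_\nu-s_{\nu+1})$. Summation and (\ref{eq:phase}) give
\[
N-u-R-\frac{J_0}2=\frac{y_0s_0-y_Zs_{Z+1}}2+\sum_{\nu=1}^Zy_\nu s_\nu .
\]
Write $v=v'+v''$, where $v''$ counts the violated indices among $0$ and $Z+1$. The last sum equals $Z-2v'-2b'$. At an end point $s_\nu=s_\nu^*$ unless the index belongs to $I$ and is violated; for indices outside $I$ this follows from (A2). The fraction on the right therefore differs by at most $v''$ from
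\[
\tfrac12(c_0+c_\pi)=\tfrac12(|c_0|+|c_\pi|)-b .
\]
With (\ref{eq:Z0}) and (\ref{eq:excess}) it follows that
\begin{equation}\label{eq:u}
|u-2(v'-e)|\le v'' .
\end{equation}
Now $v''=0$ is equivalent to (\ref{eq:ends}), and it can be achieved because $\ell(1)$ and $\ell(-1)$ are independent. In that case $u$ is even, so $e$ is an integer. In general (\ref{eq:u}) gives $2(v-e)\ge u+v''$. Hence $v\ge e$, and equality implies $u=0$. Conversely, $u=0$ implies (\ref{eq:ends}), so $v''=0$ and $v=e$.

Now let $\ell$ be arbitrary. Every index violated at a point sufficiently near $\ell$ is violated at $\ell$, so $v(\ell)\ge e$. If $v(\ell)=e$, the same $e$ indices are violated in a whole neighborhood. The $f_\nu$ are nonconstant and affine, so none of them vanishes at $\ell$. Off the tangential lines the first case then applies. \epf

For $e\ge0$, the nonempty sets $P_V$ with $|V|=e$ are called the \emph{stable polygons}. By Lemma~\ref{lem:count} they are pairwise disjoint, and the slice is their union with the tangential lines, if any, removed. In particular, they are bounded.

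\begin{lem}\label{lem:degree}
$Z+2T\le Z_0+\rho$. Hence $e+T\le\lfloor\rho/2\rfloor$.
\end{lem}

\pf Put $d=N-1-J_0/2$. By (\ref{eq:Phi}), $|A_1|^2\Phi$ is a combination of exponentials $e^{j\omega\alpha}$ with $d-\omega\in\mathbb Z$ and
\[
-d\le-(\deg A_1+1+J_0/2)\le\omega\le d .
\]
Thus $|A_1|^2Y=e^{-jd\alpha}U(e^{j\alpha})$ for a nonzero polynomial $U$ of degree at most $2d$. The function $Y$ is even or odd. It vanishes at $0$ if $c_0\ne0$ and at $\pi$ if $c_\pi\neq0$. Counting the zeros of $U$ gives $2(Z+2T)+|c_0|+|c_\pi|\le2d$. The claim follows from (\ref{eq:Z0}) and (\ref{eq:excess}). \epf

\subsection{Example}
Let $A=z$ and $B=z^4+\beta$. Then $Z_0=1$, $s_0^*=s_{Z+1}^*=1$ and
\[
Y=\sin\alpha\,\bigl(2(1-\beta)\cos\alpha-r_3\bigr).
\]
Condition (\ref{eq:old}) admits the interval $|r_3|<2|1-\beta|$. For $\beta<1$ one has $e=0$ there. For $\beta>1$ one has $b=2$ and $e=-1$, so the excess rejects the whole interval.

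\section{Stable convex polygons}
\label{sec:polygons}
Indices $i<k<l$ of $I$ form an \emph{alternating triple} $\tau$ if $\varepsilon_i=\varepsilon_l=-\varepsilon_k$. Its \emph{margin} is
\begin{equation}\label{eq:margin}
\delta_\tau=\frac{\varepsilon_i}{2}\bigl(\theta h_i+(1-\theta)h_l-h_k\bigr),\quad
\theta=\frac{x_k-x_l}{x_i-x_l}.
\end{equation}
For every $\ell$,
\begin{equation}\label{eq:identity}
\theta f_i(\ell)+f_k(\ell)+(1-\theta)f_l(\ell)=2\delta_\tau .
\end{equation}
Hence there is exactly one point $\ell_\tau$ at which $f_i=f_k=f_l$. The common value is $\delta_\tau$, and $\ell_\tau$ is given by
\[
\ell_\tau(x_i)=\varepsilon_i\delta_\tau-h_i,\qquad\ell_\tau(x_l)=\varepsilon_l\delta_\tau-h_l .
\]

\begin{defn}\label{def:test}
An index $\nu\in I\setminus\tau$ is an \emph{exception} of $\tau$ if $f_\nu(\ell_\tau)<\delta_\tau$. Ties are decided by making the same comparison for the perturbed system $\{f_\nu-\eta^{\nu+1}\}_{\nu\in I}$ with $\eta\to0^+$. The set of exceptions is denoted by $V(\tau)$. A \emph{test triple} is an alternating triple with exactly $e$ exceptions.
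\end{defn}
\smallskip

For the perturbed system, the difference of the two sides of the comparison is a polynomial in $\eta$ which contains the term $-\eta^{\nu+1}$. It has a fixed nonzero sign for small $\eta>0$, so every tie is decided.

\begin{lem}\label{lem:triple}
If $|V|\le e$, then $I\setminus V$ contains an alternating triple.
\end{lem}

\pf Otherwise $\varepsilon_\nu$ changes sign at most once along $I\setminus V$. Since the $x_\nu$ decrease strictly, some affine $\ell_0\ne0$ satisfies $\varepsilon_\nu\ell_0(x_\nu)>0$ for all $\nu\in I\setminus V$. Then $v(t\ell_0)\le e$ for all large $t$, so $t\ell_0$ lies in a stable polygon. This contradicts boundedness. \epf

\begin{thm}\label{thm:count}
Assume (A1), (A2), $Y\not\equiv0$ and $e\ge0$. Then there are exactly $\binom{e+2}{2}$ test triples. The map $\tau\mapsto P_{V(\tau)}$ is a bijection from the test triples with $\delta_\tau>0$ onto the stable polygons, and $\ell_\tau\in P_{V(\tau)}$ for these triples.
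\end{thm}

\pf Replace the $f_\nu$ by the perturbed functions of Definition~\ref{def:test}, with $\eta>0$ small. The bound $v\ge e$ and Lemma~\ref{lem:triple} remain valid, and the same sets $P_V$ are nonempty. By (\ref{eq:identity}), every margin decreases by a small positive amount, so the same margins are positive. There are now no ties.

For $|V|\le e$ consider the problem
\[
\mathrm{LP}(V):\qquad\max_\ell\ \min_{\nu\in I\setminus V}f_\nu(\ell).
\]
By Lemma~\ref{lem:triple} and (\ref{eq:identity}), the superlevel sets of the objective are compact, so a maximizer exists. The indices which attain the minimum there contain an alternating triple $\tau$. Otherwise a direction $\ell_0$ as in the proof of Lemma~\ref{lem:triple} would increase all the corresponding functions. Thus the maximizer is $\ell_\tau$, and
\begin{equation}\label{eq:basis}
\tau\cap V=\emptyset,\qquad V(\tau)\subset V .
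\end{equation}
Conversely, let an alternating triple $\tau$ satisfy (\ref{eq:basis}). The objective has the value $\delta_\tau$ at $\ell_\tau$, and by (\ref{eq:identity}) it is smaller everywhere else. As there are no ties, $\tau$ is the set of indices which attain the minimum at $\ell_\tau$. Therefore each $V$ with $|V|\le e$ satisfies (\ref{eq:basis}) for exactly one $\tau$.

Let $n=|I|$, so that $n\ge e+3$, and let $t_k$ be the number of alternating triples with $k$ exceptions. Counting the pairs $(V,\tau)$ which satisfy (\ref{eq:basis}) and $|V|=s$ gives
\[
\binom ns=\sum_{k=0}^{s}t_k\binom{n-3-k}{s-k},\qquad0\le s\le e .
\]
This triangular system determines $t_0,\dots,t_e$. It is solved by $t_k=\binom{k+2}2$, as is seen by sorting the $(n-s)$-element subsets of $\{1,\dots,n\}$ according to their third smallest element $k+3$. Hence $t_e=\binom{e+2}2$.

Let $|V|=e$ and $P_V\neq\emptyset$. The triple $\tau$ in (\ref{eq:basis}) has $\delta_\tau>0$, so only indices of $V(\tau)$ can be violated at $\ell_\tau$. Since $v\ge e$, it follows that $V(\tau)=V$, and $\tau$ is a test triple. Conversely, a test triple with $\delta_\tau>0$ satisfies
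\[
f_\nu(\ell_\tau)\ge\delta_\tau>0,\qquad\nu\in I\setminus V(\tau),
\]
and it is the only triple which satisfies (\ref{eq:basis}) for $V=V(\tau)$. This proves the bijection. The displayed inequalities persist as $\eta\to0$, which proves the last claim. \epf

The number of test triples depends on the plant only through $e$. They are optimal bases of linear programs in three variables with $e$ violated constraints; algorithms for listing such bases are given in \cite{matousek}.

Tangential lines may cut a stable polygon into pieces. The next theorem counts these pieces too. It uses the planar case of the upper bound theorem for convex sets \cite{kalai}, \cite{eckhoff}, see also \cite{alon}:

\smallskip
\noindent(UB) \emph{Let $n\ge t+2$. If no $n-t+1$ out of $n$ convex sets in the plane have a common point, then at most $\binom{t+2}{2}$ subfamilies of $n-t$ sets have one.}
\smallskip

\begin{thm}\label{thm:sharp}
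Under (A1), every slice has at most
\begin{equation}\label{eq:max}
\binom{\lfloor\rho/2\rfloor+2}{2}
\end{equation}
components, and they are convex. For all $\rho\ge0$ and $N\ge\rho+3$ the bound is attained. In particular, the maximum over all loops of order $N$ satisfying (A1) is $\binom{\lfloor(N+1)/2\rfloor}{2}$.
\end{thm}

\pf Let the slice be nonempty. Consider the half-planes $f_\nu>0$ together with both open half-planes of each tangential line. By Lemma~\ref{lem:count}, every point lies outside at least $e+T$ of these sets, with equality exactly at the stable points. The components of the slice are therefore the nonempty intersections of all but $e+T$ of the sets. They are convex, and (UB) and Lemma~\ref{lem:degree} give the bound.

For $\rho=0$ and $N=3$ it is attained by $A=1$, $B=z^3$. For $\rho\ge1$ and $N=\rho+3$ take $r_3=0$ and
\begin{equation}\label{eq:extremal}
A=z^\rho+\beta,\qquad B=z^3A+z^{\rho-1},
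\end{equation}
with small $\beta>0$. Then $Z_0=1$, $F=\ell+z^2+z^{\rho-2}/(z^\rho+\beta)$, and
\[
Y=\frac{\beta\,\bigl(\sin(\rho+2)\alpha+\beta\sin2\alpha\bigr)}{|A(e^{j\alpha})|^2}.
\]
At $\alpha=(k+\frac12)\pi/(\rho+2)$, $0\le k\le\rho+1$, this has the sign $(-1)^k$. Lemma~\ref{lem:degree} gives $Z=\rho+1$ and $T=0$. Hence $\varepsilon_\nu=(-1)^\nu$ for $\nu\le Z$ and $\varepsilon_{Z+1}=1$. Moreover $c_0=1$ and $c_\pi=(-1)^\rho$, so $e=\lfloor\rho/2\rfloor$.

As $\beta\to0$, one has $\alpha_\nu\to\nu\pi/(\rho+2)$ and $h_\nu-(4x_\nu^2-2)\to0$. For small $\beta$, the polygonal line through the points $(x_\nu,h_\nu)$ is thus convex, with a corner at each inner point. Let $i$ be even and $k$ odd, with $0\le i<k\le2e+1$. Let $-\ell$ be the line through the midpoints of the edges $(i,i+1)$ and $(k,k+1)$. Then $\ell(x_\nu)+h_\nu$ is negative for $i<\nu\le k$ and positive otherwise, so
\[
v(\ell)=\frac i2+\frac{k-i-1}2+\frac{2e+1-k}2=e .
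\]
The $\binom{e+2}2$ pairs $(i,k)$ give different sign patterns, and hence different stable polygons.

It remains to raise $N$. Choose a point in each polygon such that no segment joining two chosen points meets an intersection of the lines $f_\nu=0$. Just after such a segment leaves a polygon, $v=e+1$ and $p$ has a zero in $|z|>1$. Mark one such point on each segment.

Now replace $(A,B)$ by $((z-1)A,\,(z-1)B+\eta)$ with small $\eta>0$. This raises $N$ by one, keeps $\rho$, and turns $p$ into $(z-1)p+\eta$. At a chosen point the new zero is $1-\eta/p(1)+O(\eta^2)$, so the point remains stable. The marked points keep a zero in $|z|>1$. Components are convex, so the chosen points still lie in different components. The step can be repeated with the same points. \epf

\subsection{Example: (cont.)}
Let $A=z$, $B=z^4+\beta$, $\beta<1$ and $|r_3|<2(1-\beta)$. Here $h_\nu=r_3x_\nu+(1+\beta)(2x_\nu^2-1)$. The only test triple is $(0,1,2)$, with margin $(1+\beta)(1-x_1^2)$. Consequently $K$ is the whole interval admitted by (\ref{eq:old}) if $|\beta|<1$, and $K$ is empty otherwise.

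\section{Stable gridding intervals}
\label{sec:intervals}
The preceding results give an exact replacement for (\ref{eq:old}). It extends to a finite family of polynomials $A_mQ+B_m$. For such a family, the functions (\ref{eq:f}) of all models are pooled into one list. Abscissae may now coincide, so an alternating triple of the pool is defined by
\[
x_i\ge x_k\ge x_l,\quad x_i>x_l,\quad\varepsilon_i=\varepsilon_l=-\varepsilon_k .
\]
The formulas for $\delta_\tau$ and $\ell_\tau$ are unchanged.

\begin{thm}\label{thm:criterion}
Fix $r_3$, and let each model satisfy (A1), (A2) and $Y\not\equiv0$.

(a) For a single model, $r_3\in K$ if and only if
\begin{equation}\label{eq:new}
Z\ge Z_0+b+b'
\end{equation}
and at least one of the $\binom{e+2}2$ test triples has $\delta_\tau>0$.

(b) For several models put $e=\sum_me_m$. A common stabilizer with the given $r_3$ exists if and only if some alternating triple of the pool has $\delta_\tau>0$ and satisfies $f_\nu(\ell_\tau)<\delta_\tau$ for at most $e$ indices $\nu$. The common slice has at most $\binom{t+2}2$ components, where $t=\sum_m\lfloor\rho_m/2\rfloor$.
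\end{thm}

\pf Inequality (\ref{eq:new}) says that $e\ge0$. So (a) follows from Lemma~\ref{lem:count} and Theorem~\ref{thm:count}, since finitely many lines cannot cover an open polygon.

For (b), let $v=\sum_mv_m$. By Lemma~\ref{lem:count}, $v\ge e$, and the common stabilizers are the points off the tangential lines with $v=e$. A triple as in (b) gives $v\le e$ near $\ell_\tau$, and hence a common stabilizer.

Conversely, let $V$ be the set of indices violated at a common stabilizer. Then $|V|=e$, and $P_V$ is nonempty and bounded. Consider the linear program of maximizing $\delta$ subject to $f_\nu(\ell)\ge\delta$ for $\nu\notin V$. It has a finite positive optimum and a constraint matrix of rank three. An optimal basis consists of three linearly independent active constraints, with multipliers $\lambda_\nu\ge0$ such that
\[
\sum\lambda_\nu=1,\qquad\sum\lambda_\nu\varepsilon_\nu\,(1,x_\nu)=0 .
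\]
So two of the constraints have the same sign $\varepsilon$, and the third has the opposite sign and an abscissa between theirs. The first two abscissae differ, by independence. This is the required triple.

The bound on the components follows from (UB) and Lemma~\ref{lem:degree} as in Theorem~\ref{thm:sharp}, applied to the half-planes of all models. \epf

The rest of this section measures how far $K$ can be from the set admitted by (\ref{eq:old}). Put
\[
F_0(z;r)=\frac{z^3+Q}{z}.
\]
The following lemma removes prescribed parts from the stable set of $z^3+Q$. Each part costs four in the order.

\begin{lem}\label{lem:discs}
Let $\mathcal X\subset\mathbb R^3$ be a finite set on which $z^3+Q$ is stable, and let $\mathcal C\subset\mathbb R^3$ be compact. For $i=1,\dots,L$ let $|w_i|=1$, and let $\Delta_i,\Delta_i'$ be closed discs whose boundaries share a nonzero point, with $0\in\partial\Delta_i'$. Suppose that

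(i) $F_0(w_i;r)\notin\Delta_i\cup\Delta_i'$ for all $r\in\mathcal X$ and all $i$;

(ii) for each $r\in\mathcal C$, some $F_0(w_i;r)$ is interior to $\Delta_i$.

\noindent Let $\Omega$ be a compact subset of $|z|\ge1$ which contains no $w_i$ or $\bar w_i$. Then there are a real monic stable polynomial $A$ of degree $4L$ with $A(0)\neq0$, and a real polynomial $W$ of degree at most $4L$, such that $|W/A|\le\frac12$ on $\Omega$ and
\[
p=A\,(z^3+Q)+zW
\]
is stable at every point of $\mathcal X$ and at no point of $\mathcal C$.
\end{lem}

\pf By compactness, the hypotheses survive small moves of the $w_i$ along the circle. So assume that the $2L$ points $w_i,\bar w_i$ are distinct. Choose compact discs $D_i$ in the interior of $\Delta_i$ such that each $r\in\mathcal C$ satisfies $F_0(w_i;r)\in D_i$ for some $i$.

Fix $i$ and omit it from the notation. The function $\varphi(s)=1/(1+s)$ maps $\mathbb H=\{\re s\ge0\}\cup\{\infty\}$ onto the closed disc with diameter $[0,1]$. Let $q\ne0$ be a common boundary point of $\Delta$ and $\Delta'$. Choose complex $c,d$ and real $\omega$ with
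\[
c\,\varphi(\mathbb H)=\Delta',\quad c\,\varphi(j\omega)=q,\quad q+d\,\varphi(\mathbb H)=\Delta ,
\]
and for $\mu>0$ put
\[
\gamma(s)=c\,\varphi(s)+d\,\varphi\bigl((s-j\omega)/\mu\bigr).
\]
As $\mu\to0$, $\gamma(j\omega+\mu t)$ tends to $q+d\varphi(t)$ locally uniformly in $\re t>0$. By Rouch\'e's theorem, $\gamma$ takes every value of $D$ in $\re s>0$ once $\mu$ is small. Next, let $s_\mu\to s_*$ in $\mathbb H$. Every limit point of $\gamma(s_\mu)$ lies in $\Delta'$ if $s_*\ne j\omega$, and in $\Delta$ if $s_*=j\omega$. By (i), for small $\mu$ the compact set $\gamma(\mathbb H)$ contains no value $F_0(w;r)$ with $r\in\mathcal X$. Fix such a $\mu$ for each $i$.

For $\eta>0$, the map $\sigma_i(z)=(z-w_i)/(\eta(z+w_i))$ takes $\{|z|\ge1\}\cup\{\infty\}$ onto $\mathbb H$. Put $g_i=\gamma_i\circ\sigma_i$ and
\[
G(z)=-\sum_{i=1}^L\Bigl(g_i(z)+\overline{g_i(\bar z)}\Bigr).
\]
This real rational function is a sum of $4L$ M\"obius functions. Their poles lie in $|z|<1$ and are nonzero for small $\eta$. Let $A$ be the monic polynomial with these $4L$ zeros, and let $W=AG$. The zeros of $p$ in $|z|\ge1$ are those of $F_0+G$.

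On $|z|\ge1$ each $g_i$ is bounded independently of $\eta$. Since $\gamma_i(\infty)=0$, it tends to zero with $\eta$, uniformly outside every neighborhood of $w_i$. This gives the bound on $\Omega$ for small $\eta$.

Suppose that some $r\in\mathcal X$ has a zero $z_\eta$ with $|z_\eta|\ge1$ along a sequence $\eta\to0$. The $z_\eta$ are bounded, because $F_0\to\infty$ as $z\to\infty$. So assume that $z_\eta\to z_*$. If $z_*$ is none of the points $w_i,\bar w_i$, then $F_0(z_*;r)=0$, contrary to the stability of $z^3+Q$. Otherwise, after conjugation, $z_*=w_i$. Then $F_0(w_i;r)=\lim g_i(z_\eta)\in\gamma_i(\mathbb H)$, which was excluded.

Finally, suppose that $r_\eta\in\mathcal C$ is stable along a sequence $\eta\to0$. One may assume that $r_\eta\to r\in\mathcal C$ and $F_0(w_i;r)\in D_i$. In the variable $s=\sigma_i(z)$, the function $F_0(z;r_\eta)+G(z)$ tends to $F_0(w_i;r)-\gamma_i(s)$ locally uniformly in $\re s>0$. The limit is nonconstant and has a zero there. By Hurwitz's theorem, $p$ has a zero in $|z|>1$ for small $\eta$, a contradiction. \epf

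\begin{thm}\label{thm:cubic}
Under (A1), $K$ consists of at most $384N^3$ intervals. Conversely, for every $n\ge1$ there is a loop of order $N=16n+11$ satisfying (A1), for which (\ref{eq:old}) and (\ref{eq:new}) hold at every $r_3\in[-\frac12,\frac12]$, while at least $n^3$ components of $K$ lie in this interval.
\end{thm}

\pf The resultant of $p(z)$ and $z^Np(1/z)$, both taken with formal degree $N$, is a polynomial in $r$ of degree at most $2N$. It is nonzero at stable points and vanishes whenever $p$ has a zero on the unit circle. Hence each component of the stable set is a component of the complement of its zero set. For a real polynomial of degree at most $D$ in three variables, this complement has at most $6(2D)^3$ components \cite{warren}. Each component projects to an interval, which proves the upper bound.

For the lower bound, Lemma~\ref{lem:discs} is applied with $L=4n+2$, $B=z^3A+zW$, $N=4L+3$ and
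\[
\Omega=\{|z|=2\}\cup\{e^{j\pi/4},e^{3j\pi/4}\}.
\]
If the resulting $p$ is stable, then $|p/A|\le3^N$ on $|z|=2$. So all stable points lie in the compact set
\[
\mathcal B=\{r:\ |Q|\le3^N+9\ \text{on}\ |z|=2\},
\]
which depends on $n$ only.

\emph{The sets $\mathcal X$ and $\mathcal C$.} Use the coordinates $\xi=2r_1+r_2+r_3$, $\zeta=-2r_1+r_2-r_3$ and $r_3$. Then $r_2=(\xi+\zeta)/2$ and
\begin{gather*}
F_0(1;r)=1+\xi,\qquad F_0(-1;r)=1+\zeta,\\
F_0(j;r)=-1+r_2-jr_3 .
\end{gather*}
Put $t_l=l/(4n)$ for $1\le l\le n$, and let $\lambda>0$ be small. Let $\mathcal X$ consist of the $n^3$ points
\[
\xi=2\lambda i,\quad\zeta=2\lambda nk,\quad r_3=t_l+\lambda(i+nk),
\]
where $1\le i\le n$, $0\le k<n$ and $1\le l\le n$. They satisfy $r_3-t_l=r_2>0$. As $\lambda\to0$, the sum $|r_1|+|r_2|+|r_1+r_3|$ tends to $t_l<1$, so $z^3+Q$ is stable on $\mathcal X$ for small $\lambda$. Let $\mathcal C$ consist of all $r\in\mathcal B$ with
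\begin{equation}\label{eq:gaps}
r_3=t_l+\lambda(m+\tfrac12),\quad1\le l\le n,\quad0\le m\le n^2 .
\end{equation}

\emph{Discs at $w=\pm1$.} Take a compact interval whose interior contains all values of $\xi$ on $\mathcal B$. Remove from it the open intervals of radius $\lambda/8$ around the points $2\lambda i$. The remaining $n+1$ intervals, shifted by $1$, serve as diameters of the discs $\Delta$ for $w=1$. In each case let $\Delta'$ be the disc which touches the real axis at $0$ and whose boundary passes through the top of $\Delta$. Then (i) holds. Do the same for $w=-1$, with $\zeta$ and the points $2\lambda nk$.

\emph{Discs at $w=j$.} Identify the $(r_2,r_3)$-plane with $\mathbb C$ through the isometry $F_0(j;r)$. Put $\kappa=1/(16n)$. For each $l$ take the two discs $\Delta$ of radius $\sqrt2\kappa$ centered at $(0,t_l)\pm\kappa(-1,1)$. They touch the line $r_3-t_l=r_2$ at $(0,t_l)$ and contain no other point $(0,t_{l'})$. The rightmost point $q$ of each disc is nonzero and lies in the open half-plane $\re q>-1$. So does the origin of $\mathbb C$. Any two points of an open half-plane lie on the boundary of a closed disc contained in it. Choose $\Delta'$ in this way for $0$ and $q$, independently of $\lambda$. Then (i) holds for small $\lambda$. In total there are $4n+2$ pairs of discs.

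\emph{Condition (ii).} Suppose that $r\in\mathcal C$ is not covered by the interiors of the discs at $\pm1$. Then $\xi$ and $\zeta$ lie within $\lambda/8$ of some $2\lambda i$ and $2\lambda nk$, so $r_2$ lies within $\lambda/8$ of $\lambda(i+nk)$. With $l$ as in (\ref{eq:gaps}), this gives $|r_3-t_l-r_2|\ge3\lambda/8$. Both $r_2$ and $r_3-t_l$ are at most $(n^2+1)\lambda$ in modulus. Hence, for small $\lambda$,
\[
r_2^2+(r_3-t_l)^2<2\kappa\,|r_3-t_l-r_2| .
\]
This says that $(r_2,r_3)$ is interior to one of the two discs at $(0,t_l)$.

Lemma~\ref{lem:discs} now gives a loop for which $K$ contains the $n^3$ values $t_l+\lambda m$, $1\le m\le n^2$, and none of the values (\ref{eq:gaps}). For small $\lambda$ this yields $n^3$ components of $K$ in $(0,\frac12)$.

\emph{The counting conditions.} Since $A$ is monic and stable, $Z_0=1$, $b'=0$ and $s_0^*=s_{Z+1}^*=1$. Moreover,
\[
Y=\sin\alpha\,(2\cos\alpha-r_3)+\im\,(W/A)(e^{j\alpha}).
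\]
For $|r_3|\le\frac12$ this is positive at $\pi/4$ and negative at $3\pi/4$. If $c_0=-1$, there is a further sign change in $(0,\pi/4)$. If $c_\pi=-1$, there is one in $(3\pi/4,\pi)$. Thus $Z\ge1+b$, which is (\ref{eq:new}). \epf

Multiplying $A$ and $B$ by a power of $z$ covers the intermediate orders. The largest number of stabilizing intervals is therefore of exact order $N^3$.

\subsection{Example: PID control}
The loops (\ref{eq:extremal}) and those of Theorem~\ref{thm:cubic} occur under PID control. In both cases $A(0)A(1)\neq0$. Hence there is a polynomial $Q_0$ of degree at most one with $B-AQ_0=z(z-1)D(z)$, and
\[
p=A\,(Q+Q_0)+z(z-1)D .
\]
This is the characteristic polynomial of the strictly proper plant $A/D$ with the PID controller $(Q+Q_0)/(z(z-1))$. The term $Q_0$ only translates the parameter space.

\subsection{Loops that are not strictly proper}
\label{sec:proper}
Let $\deg B\le\deg A+2=:N$, and count a loss of degree as zeros at infinity. The stable polynomials with positive leading coefficient still satisfy (\ref{eq:ends}). They can exist only under (A2) and $Y\not\equiv0$, and Lemma~\ref{lem:count} describes them with the same proof. Those with negative leading coefficient are obtained from $(-A,-B)$.

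In Theorem~\ref{thm:count}, strict properness was needed only for Lemma~\ref{lem:triple}. So for each of the two signs with $e\ge0$ there are two cases. If the deletion of at most $e$ indices leaves no alternating triple, the proof of Lemma~\ref{lem:triple} produces an unbounded stable polygon. Otherwise Theorem~\ref{thm:count} and Theorem~\ref{thm:criterion}(a) hold for the stabilizers of that sign.

\section{Conclusion}
For strictly proper discrete-time loops with a PID or three-term controller, the necessary condition on the number of singular frequencies has been extended to an exact criterion. The excess $e$ fixes the number of triples to be tested, and each triple with a positive margin marks one stable polygon. The maximal number of polygons in a slice is determined by the number of zeros inside the unit circle. The gridding parameter can have a cubic number of stabilizing intervals within one interval admitted by the frequency count, so the margins cannot be dispensed with. The best constant in this cubic growth remains open.

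\end{document}
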